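# Locally Private Hypothesis Selection with the Optimal Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to approximate an unknown distribution almost as well as the best of $k$ given hypotheses when every sample belongs to a user who requires $\varepsilon$-local differential privacy. The output must be within total variation distance $C\cdot\mathrm{OPT}+\alpha$ of the truth with probability $1-\delta$. No factor below $C=2$ is possible even without privacy, while the best known protocol with linearly many users has $C=9$. We give a protocol with $C=2$ that uses

$$O\!\left(\frac1{\alpha^2}\Big(\frac{k\log(1/\delta)}{\min\{\varepsilon,\varepsilon^2\}}+\log\frac k\delta\Big)\right)$$

users. This is optimal among sequentially interactive protocols for every $\varepsilon>0$ and every $C\ge2$. We also determine when interaction is needed: non-interactive protocols reach every fixed factor above two with polynomially many users, but at factor two they can require $2^{\Omega(k)}$. The protocols are built from weighted quantiles of the densities of the hypotheses.

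## 1. Introduction

Motivated by density estimation from data that no curator may see, we consider hypothesis selection in the local model of differential privacy. A learner knows $k$ distributions, and each of $n$ users holds one sample from an unknown distribution $P$. The learner receives one privatized message per user. It must return a distribution whose distance to $P$ is at most $C\cdot\mathrm{OPT}+\alpha$, where $\mathrm{OPT}$ is the distance from $P$ to the nearest hypothesis.

Without privacy, the best factor is known. It is three if the output must be one of the hypotheses and two if the output is unrestricted (Yatracos, 1985; Chan et al., 2014; Bousquet et al., 2019). Factor two can be reached with $\tilde O(\log k/\alpha^2)$ samples (Bousquet et al., 2021). With a trusted curator, logarithmically many samples give factor three privately (Bun et al., 2019; Aliakbarpour et al., 2025).

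The local model is more expensive. Gopi et al. (2020), building on Duchi and Rogers (2019), showed that $\Omega(k/(\alpha^2\min\{\varepsilon,\varepsilon^2\}))$ users are necessary, and obtained factor 27 with nearly linearly many. Pour et al. (2024) obtained factor nine with $O(k\log^2(1/\delta)/(\alpha^2\min\{1,\varepsilon^2\}))$ users. Smaller factors follow by simulating the non-private algorithms of Mahalanabis and Štefankovič (2008) or Bousquet et al. (2019, 2021) query by query, but the resulting bounds are superlinear in $k$. Without interaction, factor three is known with $\tilde O(k^2)$ users, and a larger constant with $\tilde O(k^{3/2})$ (Kamath et al., 2025). Afzali et al. (2026) treat structured univariate classes.

Our main question is whether the optimal factor and the optimal number of users can be attained together. Our construction has a parallel in the work of Huang et al. (2017) on best arm identification in minimax games. They certify the value of a game by a *proof set* of leaves, and show that the uncertainty at the root is always carried by a single *micro-observable*, which is then the one to sample. In their terms, we apply a minimax map (a weighted quantile) to the densities of the hypotheses and ask each user whether a given hypothesis belongs to the proof set at her data point (Section 2). These proof sets have the same weight at every point. This yields an identity, resembling an averaged form of their covering property, that holds for every $P$.

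In Section 3 we prove a lower bound for all privacy and confidence levels. In Section 4 we show that factor two is exponentially costly without interaction. By comparison, the separation proved by Pour et al. (2024) at factor nine is a factor of $\log k$. In Section 5 we give a protocol with factor two that matches the lower bound. Besides lowering the factor from nine to two, it removes a factor of $\log(1/\delta)$ and closes the gap for $\varepsilon>1$. Finally, in Section 6 we show that small proof sets give every factor above two without interaction.

### 1.1 Notation

We write $[k]=\{1,\dots,k\}$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. Logarithms are natural. For a distribution $P$ and a function $f$, $Pf$ is the mean of $f$ under $P$. A *test* is a measurable function with values in $[0,1]$. The total variation distance is $d(P,Q)=\sup_f(Pf-Qf)$, where $f$ ranges over tests. The Kullback–Leibler divergence is $\mathrm D(P,Q)$. On a Boolean cube, $\chi_S(x)=\prod_{i\in S}x_i$, and $\mathrm{Maj}_S(x)$ is the sign of $\sum_{i\in S}x_i$ when $|S|$ is odd.

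## 2. Problem setup

Fix $k\ge2$. An instance consists of known distributions $H_1,\dots,H_k$ and an unknown distribution $P$ on a measurable space $\mathcal X$. Let $\tau_i=d(P,H_i)$ and $\mathrm{OPT}=\min_i\tau_i$. We fix finite-valued densities $h_i$ of the hypotheses with respect to a common measure, written $dx$. Nothing is assumed about $P$.

A channel $R$ is *$\varepsilon$-private* if $R(E\mid x)\le e^\varepsilon R(E\mid x')$ for all events $E$ and all $x,x'$. We write $PR$ for the law of its output when the input has law $P$.

> **Protocol with $n$ users.** The learner draws a public random seed. For $t=1,\dots,n$:
>
> 1. The learner chooses an $\varepsilon$-private channel $R_t$, using the seed and the earlier messages.
> 2. User $t$, who holds an independent sample $X_t\sim P$, sends $Y_t\sim R_t(\cdot\mid X_t)$.
>
> The learner returns a distribution $\widehat Q$, determined by the seed and the messages.

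This is the usual sequentially interactive model. The protocol is *non-interactive* if the channels depend on the seed alone. It is *admissible* if, for every $P$,

$$\mathbb P\big(d(\widehat Q,P)\le C\cdot\mathrm{OPT}+\alpha\big)\ge1-\delta .$$

Let $n^*=n^*(k,C,\alpha,\delta,\varepsilon)$ be the least $n$ for which every class of $k$ hypotheses has an admissible protocol with $n$ users. Define $n^*_{\rm ni}$ in the same way for non-interactive protocols.

**Minimax maps and proof sets.** Let $\lambda$ be a probability vector on $[k]$ with positive entries, and let $s\in[0,1]$. At a point $x$, list the hypotheses in increasing order of $h_i(x)$, breaking ties by index. Cut $[0,1]$, in this order, into consecutive closed intervals $J_i(x)$ of lengths $\lambda_i$. Define

$$q_s^-(x)=\min_{i:\,s\in J_i(x)}h_i(x),\qquad q_s^+(x)=\max_{i:\,s\in J_i(x)}h_i(x),\qquad f_i^{\lambda,s}(x)=\frac{|J_i(x)\cap[0,s]|}{\lambda_i}.$$

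For $s>0$,

$$q_s^-(x)=\min_{B:\,\lambda(B)\ge s}\ \max_{i\in B}h_i(x).$$

Thus $q_s^-(x)$ is the value of a two-move game with terminal values $h_1(x),\dots,h_k(x)$. Its upper proof sets, in the sense of Huang et al. (2017), are the sets of weight at least $s$. The test $f_i^{\lambda,s}$ records whether $i$ belongs to the best upper proof set at $x$, with the last member counted fractionally. By construction,

$$\sum_i\lambda_i f_i^{\lambda,s}(x)=s\qquad\text{for every }x\in\mathcal X. \tag{1}$$

The numbers $Pf_i^{\lambda,s}$ are our micro-observables. Tests of this weighted-rank form also arise in the duality argument of Bousquet et al. (2019).

## 3. Lower bound: General setting

The first lower bound uses only instances with $\mathrm{OPT}=0$, so it applies to every factor. All proofs omitted from the main text are in the appendices.

**Theorem 1 (Lower bound).** *Let $\varepsilon>0$, $\alpha\le1/12$ and $\delta\le1/8$. For every $C$,*

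$$n^*\ \ge\ \frac{(k-1)\log(1/(4\delta))}{108\,\alpha^2(\varepsilon\wedge\varepsilon^2)}\ \vee\ \frac{\log(k/\delta)}{90\,\alpha^2}.$$

The proof is an allocation argument like that of Huang et al. (2017, Theorem 1). We exhibit a distribution with $k-1$ *significant departures*, that is, alternatives under which the answer must change. Each departure demands $\log(1/(4\delta))$ units of information, while one user supplies $O(\alpha^2(\varepsilon\wedge\varepsilon^2))$ units to all of them together. The instance and the per-user estimate are standard (Duchi and Rogers, 2019; Gopi et al., 2020; Acharya et al., 2023). We include the proof to obtain the dependence on $\delta$.

## 4. Lower bound for non-interactive protocols

Near factor two, the relevant micro-observables depend on $P$. A non-interactive protocol has to provide for all of them in advance.

**Theorem 2 (Non-interactive lower bound).** *Let $r\le k-1$ be odd. Suppose that*

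$$C\le2+\frac1{15\,r^{3/2}},\qquad \alpha\le\frac{10^{-5}}{r^4},\qquad \delta\le\frac1{24r}.$$

*Then $n^*_{\rm ni}\ge\binom{k-1}{r}\big/(e^\varepsilon-1)^2$.*

We describe the instance. Put $\eta=1/(15r^{3/2})$. Increasing $C$ or $\delta$ only makes the problem easier, so take $C=2+\eta$ and $\delta=1/(24r)$. Given the number $n$ of users, let

$$M=\Big\lceil\frac2{\delta\eta}\Big\rceil,\qquad \rho=\frac1{3M},\qquad N=\Big\lceil\frac{n^2}\delta\vee\frac{2n}\eta\Big\rceil .$$

Since $M\le721r^{5/2}$, we have $2\alpha/\rho\le\eta$.

The domain is $\{-1,1\}^{k-1}\times[N]\times[M]$, with points $(x,j,v)$. Let $\|\cdot\|$ be the $L_1$ norm under the uniform distribution. For a mean-zero function $p$ with $|p|\le1/\rho$, let $P_p$ have density $1+\rho p$ with respect to the uniform distribution. The $k$ hypotheses are $P_b$ for $b\in\{0,x_1,\dots,x_{k-1}\}$. We write the density of the output as $1+\rho\hat p$.

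The first lemma says that an admissible output must be almost as close to each hypothesis as the truth is. It adapts the device of hidden perturbations used by Chan et al. (2014) and Bousquet et al. (2019).

**Lemma 3.** *Let $b\in\{0,x_1,\dots,x_{k-1}\}$. Let $p$ be a mean-zero function of $x$ alone, with $|p-b|\le2$ and $\|p-b\|\le1$. When run on $P_p$, an admissible protocol with $n$ users satisfies*

$$\|\hat p-b\|\le\|p-b\|+5\eta$$

*with probability at least $1-3\delta$.*

The second lemma gives a significant departure that changes a single Fourier coefficient.

**Lemma 4 (Significant departures from a majority).** *Let $S\subset[k-1]$ have size $r$, and let $\sigma$ be the sign of $\mathbb E[\mathrm{Maj}_S\chi_S]$. Put $p_S=\mathrm{Maj}_S$ and $p'_S=\mathrm{Maj}_S-\sigma\chi_S$. For an admissible protocol with $n$ users, the event $\{\|\hat p\|\ge1-5r\eta\}$ has probability at least $1-3r\delta$ under $P_{p_S}$ and at most $3\delta$ under $P_{p'_S}$.*

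The departures for different sets $S$ are orthogonal, so each user's information is divided among $\binom{k-1}r$ of them. This gives Theorem 2. Taking $r$ near $k/2$ yields the following.

**Corollary 5.** *For $\varepsilon\le1$, $C=2$, $\alpha=10^{-5}k^{-4}$ and $\delta=1/(24k)$, we have $n^*_{\rm ni}\ge2^{\Omega(k)}$.*

For the same parameters and constant $\varepsilon$, the protocol of the next section uses polynomially many users. Exponential benefits of interaction were first shown, for a different learning problem, by Kasiviswanathan et al. (2011).

## 5. Upper bound

The covering property of Huang et al. (2017) transfers the uncertainty at the root of a game to one leaf without loss. The following lemma plays that role here, with the leaf drawn at random from $\lambda$.

**Lemma 6 (Covering on average).** *For every positive probability vector $\lambda$ there are a level $s$ and a distribution $Q$, whose density is a convex combination of $q_s^-$ and $q_s^+$, such that the tests $f_i=f_i^{\lambda,s}$ satisfy:*

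1. *$Qf_i-H_if_i=d(Q,H_i)$ for every $i$;*
2. *$\sum_i\lambda_i(Pf_i-Qf_i)=0$ for every $P$;*
3. *$Pf_i-Qf_i\le\tau_i-d(Q,H_i)$ for every $P$ and $i$.*

Regard $Pf_i-Qf_i$ as the loss of arm $i$. By part 2, a learner who plays $\lambda$ has loss zero. If this learner has small regret, then no arm has a very negative average loss. By part 3, the average of the distributions $Q$ is then almost within distance $\tau_i$ of $H_i$. One private bit estimates the loss of one arm, so a bandit algorithm can choose $\lambda$.

Set

$$m=1\vee(\lfloor\varepsilon\rfloor\wedge k),\qquad K=\lceil k/m\rceil,\qquad \kappa=\tanh\frac{\varepsilon\wedge1}2 .$$

Partition $[k]$ into nonempty groups $G_1,\dots,G_m$ of size at most $K$. Let $\gamma_1=1/\sqrt{2n}$ and $\gamma_2=\sqrt{2\log(m)/n}$.

> **Algorithm 1: Quantile-micro.** Start with $\Lambda_i=0$ for $i\in[k]$ and $Z_g=0$ for $g\in[m]$. For $t=1,\dots,n$:
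>
> 1. For each $g$, let $(u_{t,i})_{i\in G_g}$ be the probability vector minimizing $\sum_{i\in G_g}\big(u_i\Lambda_i-\frac2{\gamma_1}\sqrt{u_i}\big)$.
> 2. Let $w_t$ be the probability vector with $w_{t,g}\propto e^{-\gamma_2Z_g}$. Put $\lambda_{t,i}=w_{t,g}u_{t,i}$ for $i\in G_g$.
> 3. Obtain $Q_t$ and the tests $f_{t,i}$ from Lemma 6 applied to $\lambda_t$.
> 4. For each $g$, draw $I_{t,g}\in G_g$ with probabilities $\pi_{t,i}=\frac12(u_{t,i}+1/|G_g|)$.
> 5. For each $g$, using independent coins, user $t$ sends a bit $Y_{t,g}$ with mean $\frac12+\frac\kappa2\big(f_{t,i}(X_t)-Q_tf_{t,i}\big)$, where $i=I_{t,g}$.
> 6. For $i\in G_g$, put $\ell_{t,i}=Y_{t,g}\,\mathbb I\{I_{t,g}=i\}/\pi_{t,i}$. Add $\ell_{t,i}$ to $\Lambda_i$, and add $\sum_{i\in G_g}u_{t,i}\ell_{t,i}$ to $Z_g$.
>
> Return $\widehat Q=\frac1n\sum_tQ_t$.

The minimizer in Step 1 has positive entries because the square root has infinite slope at zero. This step is the forecaster of Audibert and Bubeck (2010). Prediction with several observations per round was studied by Seldin et al. (2014) and Kale (2014). The use of online learning to build a private approximation of a distribution goes back to Hardt and Rothblum (2010).

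**Proposition 7 (Privacy).** *Every channel used by Quantile-micro is $\varepsilon$-private.*

*Proof.* Each value of each bit has probability in $[\frac{1-\kappa}2,\frac{1+\kappa}2]$, and $\frac{1+\kappa}{1-\kappa}=e^{\varepsilon\wedge1}$. Given $X_t$ and the queries, the $m$ bits are independent. Finally, $m(\varepsilon\wedge1)\le\varepsilon$. ∎

The uniform component of $\pi_t$ costs nothing, since the learner is not charged for the arms it observes. It also makes the regret bound hold on every sample path.

**Lemma 8.** *For every $i$, surely,*

$$\sum_{t=1}^n\langle\lambda_t,\ell_t\rangle-\sum_{t=1}^n\ell_{t,i}\le4\sqrt{2Kn}+\sqrt{2n\log m}.$$

**Theorem 9 (Quantile-micro upper bound).** *Let $\alpha\le1$, $\delta\le1/2$ and*

$$n\ge\frac{400\,\big(K\log(2/\delta)+\log m\big)}{\kappa^2\alpha^2}.$$

*For every $P$ and every fixed $i$, with probability at least $1-\delta$, we have $d(\widehat Q,H_i)\le\tau_i+\alpha$. In particular, Quantile-micro is admissible with $C=2$.*

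Only the estimates for one best hypothesis have to concentrate. This is why there is no union bound over the $k$ hypotheses. The "critical queries" of Pour et al. (2024) rest on a related observation.

We have $\kappa\ge0.4(\varepsilon\wedge1)$. Moreover, $K=k$ for $\varepsilon\le1$, and $K\le1+2k/\varepsilon$ otherwise. Theorems 1 and 9 therefore give our main result.

**Corollary 10 (Sample complexity).** *For all $k\ge2$, $C\ge2$, $\varepsilon>0$, $\alpha\le1/12$ and $\delta\le1/8$,*

$$n^*=\Theta\!\left(\frac1{\alpha^2}\Big(\frac{k\log(1/\delta)}{\varepsilon\wedge\varepsilon^2}+\log\frac k\delta\Big)\right),$$

*with universal constants.*

**Remark (Proper outputs).** Let $H_{i^*}$ be a best hypothesis and let $H$ be the hypothesis nearest to $\widehat Q$. On the event of Theorem 9 for $i^*$, we have $d(H,P)\le2d(\widehat Q,H_{i^*})+\mathrm{OPT}\le3\,\mathrm{OPT}+2\alpha$. The same messages thus also give the best factor for proper outputs.

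## 6. Selection without interaction

Theorem 2 leaves room for polynomially many users at a fixed factor above two. We now show that polynomially many suffice, because the game of Section 2 can be approximated by games with boundedly many terminal states.

Fix $\eta\in(0,1]$ and let $r=\lceil2(6/\eta)^5\rceil$. Regard a tuple $S=(i_1,\dots,i_r)\in[k]^r$ as a list of $r$ hypotheses with weights $1/r$. Let $f_a^{S,s}$, $a\in[r]$, be its tests from Section 2. Define

$$L_i=\max\Big\{Pf_a^{S,s}-H_if_a^{S,s}\ :\ S\in[k]^r,\ i_a=i,\ s\in\{0,\tfrac1r,\dots,1\}\Big\}.$$

Then $0\le L_i\le\tau_i$. These lower bounds involve at most $r(r+1)k^r$ micro-observables, all specified in advance.

**Lemma 11 (Small proof sets suffice).** *For every $P$ and $\beta>0$ there is a distribution $Q$ with $d(Q,H_i)\le(1+\eta)L_i+\beta$ for all $i$.*

The protocol estimates all of these micro-observables and returns a distribution that meets the estimated constraints.

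**Theorem 12 (Non-interactive upper bound).** *For $C=2+\eta$ with $\eta\in(0,1]$, and for $\alpha\le1$ and $\delta\le1/2$,*

$$n^*_{\rm ni}\le k^{O(\eta^{-5})}\,\frac{\log(1/\delta)}{\alpha^2(\varepsilon\wedge1)^2}.$$

Together with Corollary 5, this locates the threshold for non-interactive selection.

**Corollary 13.** *Fix $C$ and $\varepsilon\le1$. Then $n^*_{\rm ni}$ is bounded by a polynomial in $k$, $1/\alpha$ and $1/\delta$ if and only if $C>2$.*

## 7. Discussion and Conclusions

**How many rounds are needed?** Quantile-micro uses one round per user, whereas Pour et al. (2024) need only $O(\log\log k)$ rounds for factor nine. Our analysis does not use independence between the groups, so their bits may come from different users. For $\varepsilon\le1$, take $m=\Theta(k/\log k)$ groups and one user per bit. This keeps the order of the number of users and takes $O(\log k\,\log(1/\delta)/(\alpha\varepsilon)^2)$ rounds. Corollary 5 rules out a single round. We do not know the least possible number.

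**The gap without interaction.** At factor $2+\eta$, the optimal exponent of $k$ lies between $\Omega(\eta^{-2/3})$ and $O(\eta^{-5})$. The lower bound uses a risk $\delta$ that decreases with $\eta$. We make no claim of superpolynomial growth when $\delta$ is a fixed constant.

**Scope of the model.** We count users, not computation: forming $Q_t$ requires integrating quantiles of the known densities. Our lower bounds assume that each user speaks once. They do not cover protocols that return to a user several times.

## Appendix A. Proofs for Section 3

Let $R$ be an $\varepsilon$-private channel on a finite domain, and let $\nu$ be its output law when the input is uniform. Put $\phi_y(x)=\frac{dR(\cdot\mid x)}{d\nu}(y)$. For $\nu$-almost every $y$, the function $\phi_y$ has mean one under the uniform distribution and takes values in $[e^{-\varepsilon},e^\varepsilon]$. Hence

$$\operatorname{Var}(\phi_y)\le(e^\varepsilon-1)^2. \tag{2}$$

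We also use the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6): for probability measures $\mu,\mu'$ and any event $E$,

$$\mu(E)+\mu'(E^c)\ge\tfrac12e^{-\mathrm D(\mu,\mu')}. \tag{3}$$

**Lemma 14.** *On $\{-1,1\}^{k-1}$, let $c_i(y)=\mathbb E[x_i\phi_y(x)]$ with $x$ uniform. Then $\sum_ic_i(y)^2\le3(\varepsilon\wedge\varepsilon^2)$.*

*Proof.* For $\varepsilon\le1$, use Bessel's inequality, (2) and $(e^\varepsilon-1)^2\le3\varepsilon^2$. For general $\varepsilon$, write $c=c(y)$. Jensen's inequality under the density $\phi_y$ gives

$$\|c\|_2^2=\mathbb E[\phi_y\langle c,x\rangle]\le\log\mathbb E\big[\phi_ye^{\langle c,x\rangle}\big]\le\varepsilon+\|c\|_2^2/2 .$$

Thus $\|c\|_2^2\le2\varepsilon$. ∎

**Proof of Theorem 1.** Let $a=6\alpha\le1/2$. On $\{-1,1\}^{k-1}$, let $H_0$ be uniform, and let $H_i$ have density $1+ax_i$ for $i\in[k-1]$. Any two of these $k$ distributions are at distance $3\alpha$. The events $E_i=\{d(\widehat Q,H_i)\le\alpha\}$ are therefore disjoint.

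Let $\mathbb P_i$ be the law of the seed and the messages when $P=H_i$. Admissibility gives $\mathbb P_i(E_i)\ge1-\delta$. By (3),

$$\mathrm D(\mathbb P_0,\mathbb P_i)\ge\log\frac1{4\delta}\qquad(i\ge1). \tag{4}$$

For any channel $R$, the law $H_iR$ has density $1+ac_i$ with respect to $\nu=H_0R$. Here $|c_i|\le1$ and $\nu c_i=0$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, we have $\mathrm D(H_0R,H_iR)\le a^2\nu(c_i^2)$. The chain rule and Lemma 14 give

$$\sum_{i\ge1}\mathrm D(\mathbb P_0,\mathbb P_i)=\sum_{t=1}^n\mathbb E_0\sum_{i\ge1}\mathrm D(H_0R_t,H_iR_t)\le108\,n\alpha^2(\varepsilon\wedge\varepsilon^2).$$

Together with (4), this proves the first bound.

For the second, some $i\ge1$ has $\mathbb P_0(E_i)\le\delta/(k-1)$. Also, $\mathrm D(H_i,H_0)\le a^2$. Data processing from the samples to the indicator of $E_i$ gives

$$36n\alpha^2\ge(1-\delta)\log\frac{k-1}\delta-\log2\ge\frac78\log\frac k\delta-\frac{15}8\log2\ge\frac{13}{32}\log\frac k\delta ,$$

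where the last step uses $k/\delta\ge16$. ∎

## Appendix B. Proofs for Section 4

**Proof of Lemma 3.** Choose a function $a:[N]\to[M]$ uniformly at random. Let

$$A=\{(x,j,v):v=a(j)\},\qquad p_a=b+M(p-b)\,\mathbb I_A .$$

Then $p_a$ has mean zero, $|p_a|\le3M$, and $\|p_a-b\|=\|p-b\|$. Run the protocol on $P_{p_a}$. By admissibility, with probability at least $1-\delta$,

$$\|\hat p-p_a\|\le(2+\eta)\|p-b\|+\eta. \tag{5}$$

Obtain $a'$ from $a$ by resampling its values at the indices $j$ that occur in the data. The likelihood of the data depends on $a$ only at those indices. Hence $a'$ is uniform and independent of the data and of $\hat p$. Moreover,

$$\|p_a-p_{a'}\|\le\frac{2n}N\|p-b\|\le\eta. \tag{6}$$

Let $A'$ be the set defined by $a'$. Each point lies in $A'$ with probability $1/M$. By Markov's inequality, conditionally on $\hat p$, we have $\|(\hat p-b)\mathbb I_{A'}\|\le\frac\eta2\|\hat p-b\|$ except with probability at most $2/(M\eta)\le\delta$. Since $p_{a'}-b$ vanishes outside $A'$, it follows that

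$$\|\hat p-p_{a'}\|\ge\|\hat p-b\|+\|p-b\|-2\|(\hat p-b)\mathbb I_{A'}\|\ge(1-\eta)\|\hat p-b\|+\|p-b\| .$$

Combine this with (5), (6) and $\|p-b\|\le1$. With probability at least $1-2\delta$,

$$\|\hat p-b\|\le\frac{\|p-b\|+3\eta}{1-\eta}\le\|p-b\|+5\eta, \tag{7}$$

where we used $\eta\le1/5$.

It remains to pass from the mixture over $a$ to $P_p$. Under every $P_{p_a}$, and under $P_p$, the coordinate $j$ is uniform. On data with distinct indices $j$, the density of the mixture equals that of $P_p^{\otimes n}$, because the values $a(j)$ are independent and $\mathbb E_ap_a=p$. The two laws of the data are therefore within total variation $n^2/N\le\delta$. The event (7) depends only on the output, so it has probability at least $1-3\delta$ under $P_p$. ∎

**Proof of Lemma 4.** Let

$$c_r=2^{-(r-1)}\binom{r-1}{(r-1)/2}\ge\frac1{\sqrt{2r}} .$$

This is the probability that $r-1$ fair votes tie. A vote affects the majority exactly when the others tie, and their product is then $(-1)^{(r-1)/2}$. Hence $\mathbb E[x_i\mathrm{Maj}_S]=|\mathbb E[\chi_S\mathrm{Maj}_S]|=c_r$ for $i\in S$.

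First consider $p_S$. For $i\in S$ we have $|p_S-x_i|\le2$ and $\|p_S-x_i\|=1-c_r$. By Lemma 3 and a union bound, with probability at least $1-3r\delta$,

$$\sum_{i\in S}\|\hat p-x_i\|\le\sum_{i\in S}\|p_S-x_i\|+5r\eta .$$

At any point, pair each minority vote with a majority vote. For a real number $z$, each pair contributes at least two to $\sum_{i\in S}|z-x_i|$, and exactly two when $z=p_S$. At least one majority vote is unpaired. Therefore

$$\sum_{i\in S}|z-x_i|\ge\sum_{i\in S}|p_S-x_i|+|z-p_S| .$$

Taking $z=\hat p$ and integrating gives $\|\hat p-p_S\|\le5r\eta$. Hence $\|\hat p\|\ge1-5r\eta$.

Next, $p'_S$ has mean zero, and $|p'_S|=1-\sigma\chi_S\mathrm{Maj}_S\in\{0,2\}$. Thus $\|p'_S\|=1-c_r$. Lemma 3 with $b=0$ gives $\|\hat p\|\le1-c_r+5\eta$ with probability at least $1-3\delta$. This is less than $1-5r\eta$, because $5(r+1)\eta\le2/(3\sqrt r)<c_r$. ∎

**Proof of Theorem 2.** Take an admissible non-interactive protocol with $n$ users for the class of Section 4. Let $\mathbb P_S$ and $\mathbb P'_S$ be the laws of the seed and the messages under $P_{p_S}$ and $P_{p'_S}$. Since $3(r+1)\delta\le1/4$, Lemma 4 and (3) give

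$$\mathrm D(\mathbb P'_S,\mathbb P_S)\ge\log2 .$$

Fix a channel $R$, with $\nu$ and $\phi_y$ as in Appendix A. The densities of $P_{p_S}R$ and $P_{p'_S}R$ with respect to $\nu$ differ by $\rho\,|\mathbb E[\chi_S\phi_y]|$. The first of them is at least $1-\rho\ge1/2$. Bound the divergence by the chi-square divergence, and then apply Bessel's inequality and (2):

$$\sum_{|S|=r}\mathrm D(P_{p'_S}R,P_{p_S}R)\le2\rho^2\int\sum_{|S|=r}\mathbb E[\chi_S\phi_y]^2\,\nu(dy)\le2\rho^2(e^\varepsilon-1)^2 .$$

Given the seed, the channels are fixed, whatever $S$ is, and the messages are independent. Summing over the users and averaging over the seed gives

$$\binom{k-1}r\log2\le2n\rho^2(e^\varepsilon-1)^2 .$$

Since $2\rho^2\le\log2$, the theorem follows. ∎

## Appendix C. Proofs for Section 5

**Proof of Lemma 6.** Let $a^\pm(s)=\int q_s^\pm\,dx$. The function $s\mapsto q_s^-(x)$ is nondecreasing and left-continuous, with right limit $q_s^+(x)$ for $s<1$. It is dominated by $\sum_ih_i(x)$, so the same statements hold for $a^-$ and $a^+$. Furthermore,

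$$a^-(0)=\int\min_ih_i\,dx\le1\le\int\max_ih_i\,dx=a^+(1).$$

At $s=\sup\{s':a^-(s')\le1\}$ we therefore have $a^-(s)\le1\le a^+(s)$. Some convex combination $q$ of $q_s^-$ and $q_s^+$ is then a probability density. Let $Q$ be its law.

If $f_i(x)>0$, then $J_i(x)$ starts before $s$, and so $h_i(x)\le q_s^-(x)\le q(x)$. If $f_i(x)<1$, then $J_i(x)$ ends after $s$, and so $h_i(x)\ge q_s^+(x)\ge q(x)$. Thus $f_i=1$ where $q>h_i$, and $f_i=0$ where $q<h_i$. Consequently,

$$Qf_i-H_if_i=\int(q-h_i)_+\,dx=d(Q,H_i),$$

which is part 1. Part 2 follows by integrating (1) against $P$ and against $Q$. Part 3 follows by subtracting part 1 from $Pf_i-H_if_i\le\tau_i$. ∎

**Proof of Lemma 8.** Let $G_g$ be the group containing $i$, and put $z_{t,g}=\sum_{j\in G_g}u_{t,j}\ell_{t,j}$. For a vector $\Lambda$ indexed by $G_g$, let $\Phi(\Lambda)$ be the minimum value in Step 1 of the algorithm, attained at $u$. By optimality, $\Lambda_j-1/(\gamma_1\sqrt{u_j})$ does not depend on $j$. Hence, for any probability vector $u'$ and any $\ell\ge0$,

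$$\langle u',\Lambda+\ell\rangle-\frac2{\gamma_1}\sum_j\sqrt{u'_j}-\Phi(\Lambda)-\langle u,\ell\rangle=\sum_j\left[(u'_j-u_j)\ell_j+\frac{\big(\sqrt{u'_j}-\sqrt{u_j}\big)^2}{\gamma_1\sqrt{u_j}}\right].$$

Put $\xi_j=\sqrt{u'_j}-\sqrt{u_j}$, so that $u'_j-u_j\ge2\sqrt{u_j}\,\xi_j$. Minimizing over $\xi_j$ shows that the $j$th summand is at least $-\gamma_1u_j^{3/2}\ell_j^2$. Therefore

$$\Phi(\Lambda+\ell)-\Phi(\Lambda)\ge\langle u,\ell\rangle-\gamma_1\sum_ju_j^{3/2}\ell_j^2 .$$

In round $t$, at most one coordinate of $\ell_t$ in $G_g$ is nonzero. We have $\pi_{t,j}\ge\frac12(u_{t,j}\vee K^{-1})\ge\frac12u_{t,j}^{3/4}K^{-1/4}$, so the last sum is at most $4\sqrt K$. Now telescope, using $\Phi(0)\ge-2\sqrt K/\gamma_1$ and $\Phi(\Lambda)\le\Lambda_i$:

$$\sum_tz_{t,g}-\sum_t\ell_{t,i}\le\frac{2\sqrt K}{\gamma_1}+4\gamma_1n\sqrt K=4\sqrt{2Kn}. \tag{8}$$

Since $\pi_{t,j}\ge u_{t,j}/2$, the loss $z_{t,g'}$ of every group lies in $[0,2]$. For such losses, exponential weights over $m$ experts with rate $\gamma$ has regret at most $\log(m)/\gamma+\gamma n/2$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Thus

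$$\sum_t\langle\lambda_t,\ell_t\rangle=\sum_t\langle w_t,z_t\rangle\le\sum_tz_{t,g}+\sqrt{2n\log m},$$

which also holds trivially for $m=1$. Adding (8) finishes the proof. ∎

**Proof of Theorem 9.** Let $l=\log(2/\delta)\ge1$. Given the history before round $t$, the mean of $\ell_{t,j}$ is

$$\mu_{t,j}=\frac12+\frac\kappa2\big(Pf_{t,j}-Q_tf_{t,j}\big).$$

By Lemma 6,

$$\langle\lambda_t,\mu_t\rangle=\frac12,\qquad \frac\kappa2\big(d(Q_t,H_i)-\tau_i\big)\le\frac12-\mu_{t,i}. \tag{9}$$

The variable $\langle\lambda_t,\ell_t\rangle$ lies in $[0,2]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

$$\sum_t\langle\lambda_t,\ell_t\rangle\ge\frac n2-\sqrt{2nl}. \tag{10}$$

The variable $\ell_{t,i}$ lies in $[0,2K]$ and has conditional second moment at most $2K$. Let $\theta=\sqrt{l/(2Kn)}$, which is at most $1/(2K)$ because $n\ge2Kl$. Since $e^z\le1+z+z^2$ for $z\le1$, the conditional mean of $e^{\theta(\ell_{t,i}-\mu_{t,i})}$ is at most $e^{2K\theta^2}$. By Markov's inequality, with probability at least $1-\delta/2$,

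$$\sum_t(\ell_{t,i}-\mu_{t,i})\le2K\theta n+\frac l\theta=2\sqrt{2Knl}. \tag{11}$$

Combine (9), (10), (11) and Lemma 8, and apply the Cauchy–Schwarz inequality:

$$\frac\kappa2\sum_t\big(d(Q_t,H_i)-\tau_i\big)\le\sqrt{2n}\,\big(7\sqrt{Kl}+\sqrt{\log m}\big)\le10\sqrt{n(Kl+\log m)}\le\frac{\kappa n\alpha}2 .$$

Convexity of $d(\cdot,H_i)$ gives $d(\widehat Q,H_i)\le\tau_i+\alpha$. For a best hypothesis $i$, the triangle inequality then gives $d(\widehat Q,P)\le2\,\mathrm{OPT}+\alpha$. ∎

## Appendix D. Proofs for Section 6

For a weighted list of hypotheses, define

$$W(\lambda,s)=\sum_i\lambda_i\big(Pf_i^{\lambda,s}-H_if_i^{\lambda,s}\big)=s-\sum_i\lambda_iH_if_i^{\lambda,s},$$

where the equality is (1). Let $F_x(z)=\lambda\{i:h_i(x)\le z\}$. The intervals of the indices with $h_i(x)>z$ fill $[F_x(z),1]$. Therefore

$$\sum_i\lambda_ih_i(x)f_i^{\lambda,s}(x)=\int_0^\infty(s-F_x(z))_+\,dz .$$

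Also, $\int\!\int_0^\infty(1-F_x(z))\,dz\,dx=1$. It follows that

$$W(\lambda,s)=\int\!\!\int_0^\infty\psi_s(F_x(z))\,dz\,dx,\qquad\text{where }\ \psi_s(F)=\min\{F(1-s),\ s(1-F)\}. \tag{12}$$

In particular, $W(\lambda,\cdot)$ is nonnegative and concave.

**Lemma 15.** *Let $0<\theta\le s\le1-\theta$ and $r\ge2/\theta^5$. If $r\hat F$ is binomial with parameters $r$ and $F$, then $\mathbb E\psi_s(\hat F)\ge(1-\theta)\psi_s(F)$.*

*Proof.* By the symmetry $(F,s)\mapsto(1-F,1-s)$, assume $F\le s$. Since $\psi_s(y)=y(1-s)-(y-s)_+$, we have

$$\psi_s(F)-\mathbb E\psi_s(\hat F)=\mathbb E(\hat F-s)_+ .$$

As $\psi_s(F)\ge\theta F$, it suffices to bound the right-hand side by $\theta^2F$. The variance of $\hat F$ is at most $F/r$.

If $F\le s/2$, use $(y-s)_+\le(y-F)^2/(4(s-F))$. This gives the bound $F/(2\theta r)\le\theta^2F$.

If $F>s/2$, use $(y-s)_+\le|y-F|$. This gives the bound $\sqrt{F/r}\le F\sqrt{2/(\theta r)}\le\theta^2F$. ∎

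**Proof of Lemma 11.** Put $\theta=\eta/6$. Take any probability vector $\lambda$, and discard the hypotheses of weight zero. Let $Q_\lambda$ and $s^*$ be given by Lemma 6. By parts 1 and 2 of that lemma,

$$W(\lambda,s^*)=\sum_i\lambda_id(Q_\lambda,H_i).$$

Let $s=(1-2\theta)s^*+\theta\in[\theta,1-\theta]$. Concavity and nonnegativity give $W(\lambda,s)\ge(1-2\theta)W(\lambda,s^*)$.

Draw $S=(i_1,\dots,i_r)$ with independent entries of law $\lambda$. Write $W(S,s)$ for the quantity $W$ of this list with equal weights. The test $f_a^{S,s}$ is affine in $s$ between consecutive multiples of $1/r$. Hence $Pf_a^{S,s}-H_{i_a}f_a^{S,s}\le L_{i_a}$ for every $s$. Using (12), Tonelli's theorem and Lemma 15,

$$\sum_i\lambda_iL_i=\mathbb E\,\frac1r\sum_aL_{i_a}\ge\mathbb E\,W(S,s)\ge(1-\theta)W(\lambda,s)\ge(1-3\theta)\sum_i\lambda_id(Q_\lambda,H_i).$$

Since $(1-3\theta)^{-1}\le1+\eta$, we have shown that, for every $\lambda$,

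$$\sum_i\lambda_id(Q_\lambda,H_i)\le(1+\eta)\sum_i\lambda_iL_i. \tag{13}$$

Let $V$ be the set of $v\in\mathbb R^k$ for which some $Q$ satisfies $d(Q,H_i)\le v_i$ for all $i$. This set is nonempty, convex and closed under increasing coordinates. Suppose that the vector with entries $(1+\eta)L_i+\beta$ is not in $V$. A separating hyperplane then has a nonnegative normal, which we scale to a probability vector $\lambda$. Thus

$$(1+\eta)\sum_i\lambda_iL_i+\beta\le\sum_i\lambda_id(Q,H_i)\qquad\text{for all }Q .$$

This contradicts (13). ∎

**Proof of Theorem 12.** Let $\beta=\alpha/5$ and $D=r(r+1)k^r$, and let $\kappa$ be as in Section 5. Assign $\lceil\log(2D/\delta)/(2\kappa^2\beta^2)\rceil$ users to each test $f$ in the definition of the $L_i$. Each of these users sends one bit with mean $\frac12+\kappa(f(X)-\frac12)$. This protocol is $\varepsilon$-private and non-interactive.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all the means $Pf$ are estimated within $\beta$. The resulting estimates $\hat L_i$ then satisfy $|\hat L_i-L_i|\le\beta$ for all $i$.

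Return any $\widehat Q$ with $d(\widehat Q,H_i)\le(1+\eta)\hat L_i+3\beta$ for all $i$, or $H_1$ if there is none. On the event above, Lemma 11 shows that such a distribution exists, and it satisfies $d(\widehat Q,H_i)\le(1+\eta)\tau_i+5\beta$. The triangle inequality at a best hypothesis gives

$$d(\widehat Q,P)\le(2+\eta)\,\mathrm{OPT}+\alpha .$$

Since $r=O(\eta^{-5})$, the number of users is as stated. ∎

## References

J. Acharya, C. Canonne, Z. Sun and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023.

M. Afzali, H. Ashtiani and S. Sabato. Efficient agnostic learning of univariate densities under local differential privacy. arXiv:2610.21033, 2026.

M. Aliakbarpour, Z. Shi, R. Stevens and V. X. Wang. Nearly-linear time private hypothesis selection with the optimal approximation factor. arXiv:2506.01162, 2025.

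J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.

O. Bousquet, M. Braverman, K. Efremenko, G. Kol and S. Moran. Statistically near-optimal hypothesis selection. *FOCS*, 2021.

O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

M. Bun, G. Kamath, T. Steinke and Z. S. Wu. Private hypothesis selection. *NeurIPS*, 2019.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

S.-O. Chan, I. Diakonikolas, R. Servedio and X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. *NeurIPS*, 2014.

J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu and H. Zhang. Locally private hypothesis selection. *COLT*, 2020.

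M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

R. Huang, M. M. Ajallooeian, Cs. Szepesvári and M. Müller. Structured best arm identification with fixed confidence. arXiv:1706.05198, 2017.

S. Kale. Multiarmed bandits with limited expert advice. *COLT*, 2014.

G. Kamath, A. F. Pour, M. Regehr and D. P. Woodruff. Query-efficient locally private hypothesis selection via the Scheffé graph. arXiv:2509.16180, 2025.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

S. Mahalanabis and D. Štefankovič. Density estimation in linear time. *COLT*, 2008.

A. F. Pour, H. Ashtiani and S. Asoodeh. Sample-optimal locally private hypothesis selection and the provable benefits of interactivity. *COLT*, 2024.

Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

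A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
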